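# Reversible Cellular Automata, Many-Valued Logic, and Prime Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Łukasiewicz logic defines a cellular automaton (CA) on the state set $\{0,1/m,\dots,1\}$ for every $m$. Likewise, a ReLU network with integer weights and biases on a grid defines a CA on every $m$-fold refinement of that grid. We ask for which $m$ these CA are reversible. In dimension one, every finite set closed under divisors occurs, whereas infinite sets obey an arithmetic law: if each prime factor of $m$ divides infinitely many reversible refinements, then $m$ is itself reversible. In particular, reversibility at all powers of $2$ and all powers of $3$ forces reversibility at $6$, although the state sets have no product structure. Conversely, we realize the integers generated by any finite or cofinite set of primes, with any finite set of exceptions compatible with closure under divisors. One network, for instance, is reversible exactly when $m$ is a power of two. Finally, no algorithm distinguishes formulae that are reversible for all $m$ from formulae that are reversible for only finitely many.

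## 1. Introduction

A logical formula says more than the table it was designed to reproduce, since it can be evaluated on inputs that the table does not list. Zhang and Bölcskei [17] showed that the transition table of every CA can be written as a formula of many-valued (MV) logic, allowing division by integers, and as a ReLU network with integer weights. Such a network preserves every refinement of the original state set. It therefore describes an infinite family of CA, one for each numerical precision.

We study how the members of this family are related. The property we follow is reversibility, and our question is: *at which precisions is a given formula reversible?*

There is little reason to expect structure. The truth value $1/6$ occurs at no binary and no ternary precision, and a formula can single it out. Consider, for example, the one-cell rule $x\mapsto\max\{0,x-|6x-1|\}$. It eventually sends every state in $\{0,1/m,\dots,1\}$ to $0$ if and only if $6\nmid m$. Nilpotency at all powers of $2$ and $3$ thus says nothing about $m=6$.

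Reversibility turns out to be different. Once it holds for infinitely many $m$, it is governed by a set of primes (Theorem 2.3). Every finite or cofinite set of primes occurs (Theorem 3.4), and whether the infinite case applies is undecidable (Theorem 4.2). The first two results characterize the possible answers to our question among sets that contain an infinite arithmetic progression or involve only finitely many primes. We do not obtain a characterization among all sets. The remaining gap is stated at the end of Section 3.

*Notation:* $\mathbb N=\{1,2,\dots\}$. For a set $Q$ of primes, $\langle Q\rangle$ is the set of $m\in\mathbb N$ with all prime factors in $Q$. A subset of $\mathbb N$ is *divisor-closed* if it contains all divisors of its members.

### 1.1. Cellular automata and their refinements

In [17], a CA with $k$ states has state set $\{0,\frac1{k-1},\dots,1\}$. Its transition function is interpolated by a continuous piecewise linear function with integer slopes and constant terms in $\frac1{k-1}\mathbb Z$. These functions are realized by ReLU networks with integer weights and biases in $\frac1{k-1}\mathbb Z$ [17, Lemmas 4.1 and 4.2]. We multiply all states by $\kappa=k-1$, which makes every coefficient an integer.

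**Definition 1.1.** A map between subsets of Euclidean spaces is *integral* if it is continuous and agrees at each point with one of finitely many affine maps with integer coefficients. A *rule* is an integral map $\varphi:[0,\kappa]^n\to[0,\kappa]$, with $\kappa\in\mathbb N$, together with a neighborhood $z_1,\dots,z_n\in\mathbb Z^d$. For $m\in\mathbb N$, let
$$K_m=[0,\kappa]\cap\tfrac1m\mathbb Z .$$
The rule defines a CA map $F_m$ on $K_m^{\mathbb Z^d}$ by
$$F_m(c)[z]=\varphi(c[z+z_1],\dots,c[z+z_n]).$$
The *spectrum* of the rule is $\operatorname{Sp}(\varphi)=\{m\in\mathbb N: F_m\text{ is injective}\}$.

By McNaughton's theorem [11], the rules with $\kappa=1$ are exactly the term functions of MV terms, that is, of formulae built from variables, $0$, $\neg x=1-x$, and $x\oplus y=\min\{1,x+y\}$.

Unless stated otherwise, $d=1$. We use two standard facts about CA with finite state sets [9].

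- **(F1)** An injective CA is bijective, and its inverse is a CA. Such CA are called *reversible*.
- **(F2)** A one-dimensional CA that is injective on spatially periodic configurations is injective.

Spectra are divisor-closed, since $K_{m'}\subset K_m$ whenever $m'\mid m$. Rules with the same $\kappa$ can be composed, and by (F1) the spectrum of a composition is the intersection of the spectra.

### 1.2. Rules in one variable

Two families of examples show what can happen without any interaction between cells. The first shows that finite spectra are subject to no further constraint.

**Lemma 1.1.** *Every finite divisor-closed set $S$ is the spectrum of an MV term in one variable.*

*Proof.* Choose $M\in\mathbb N$ larger than all members of $S$. Let $\psi(x)$ be the minimum of $\max\{0,Mx-1\}$ and the numbers $|qx-1|$ for $q\in\mathbb N\setminus S$, $q<M$. Put $\varphi(x)=\min\{x,M\psi(x)\}$.

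If $m\in S$ and $0\ne x\in K_m$, then $qx\neq1$ for all $q\notin S$. Hence $\psi(x)\ge1/m$ and $\varphi(x)=x$. If $m\notin S$, then $\varphi(1/m)=0=\varphi(0)$. ∎

The second family shows that a rule with infinite spectrum need not be injective on real states. Define integral maps $\zeta_p:[0,1]\to[0,1]$ by
$$\zeta_2(x)=\min\{2x,|4x-3|\},\qquad \zeta_p(x)=\operatorname{dist}(px,2\mathbb Z)\quad\text{for odd primes }p.$$
All of them fix $0$ and $1$.

**Lemma 1.2.** *The map $\zeta_p$ permutes $[0,1]\cap\frac1m\mathbb Z$ if and only if $p\nmid m$.*

*Proof.* For odd $p$, identify the grid with $(\mathbb Z/2m\mathbb Z)/\{\pm1\}$. Then $\zeta_p$ is multiplication by $p$, which is bijective if $p\nmid m$. If $p\mid m$, then $\zeta_p(2/p)=\zeta_p(0)$.

The three linear pieces of $\zeta_2$ send the numerator $i$ to $2i$, $3m-4i$, and $4i-3m$. For odd $m$, these lie in the disjoint classes $0\bmod2$, $3m\bmod4$, and $-3m\bmod4$. For even $m$, we have $\zeta_2(1/2)=\zeta_2(1)$. ∎

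The last argument contains the general mechanism: linear pieces with overlapping images can be kept apart by congruences.

### 1.3. Previous work

That one MV term gives a transition function on each finite MV chain is observed in [17, Section 2.2]. The sequel [18] determines when two networks realize the same function. To our knowledge, the dependence of reversibility on the chain has not been studied.

The closest results concern rules over $\mathbb Z/m\mathbb Z$. Ito, Ôsato, and Nasu [7] proved that an additive CA is injective exactly when, for each prime $p\mid m$, precisely one coefficient is nonzero modulo $p$. For fixed integer coefficients, the reversible moduli therefore form a set $\langle Q\rangle$ with $Q$ finite or cofinite. A criterion for first-degree polynomial rules with three neighbors appears in [4]. In that setting, the Chinese remainder theorem separates the primes. Finite MV chains are simple algebras and have no such decomposition.

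Integral homeomorphisms of the cube with integral inverse permute every grid; see Panti [15]. The maps considered here may fold the cube. They resemble the polynomials in Schur's problem, which permute $\mathbb F_p$ for infinitely many $p$. Proposition 2.2 can be viewed as a piecewise linear counterpart of the results on exceptional covers in [5]. For odd $p$, the map $\zeta_p$ is the folding map conjugate to a Chebyshev polynomial, and its permutation property is known (compare [3]).

Lemma 2.1 combines two classical tools: roots of unity for exact covering systems [14], and dilation of tilings by coprime factors, as in Tijdeman's theorem [16]. Our constructions use markers in the sense of Hedlund [6]. Section 4 also draws on Kari's device of passing a signal along a path [8] and on piecewise linear simulations of machines [10].

### 1.4. Outline of the paper

Section 2 proves the arithmetic law. Section 3 constructs rules with prescribed spectra, and Section 4 proves undecidability. Two auxiliary constructions are deferred to the appendices.

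## 2. The arithmetic of reversible refinements

We first associate partitions of $\mathbb Z^N$ with an integral map that permutes a fine grid. These partitions can be transported to other grids by Galois conjugation. Continuity then lets us return to the map, even on coarse grids.

### 2.1. Partitions into cosets

**Lemma 2.1.** *Let $J$ be a finite set. For $j\in J$, let $A_j\in\mathbb Z^{N\times N}$ be nonsingular and let $b_j\in\mathbb Z^N$. Let $D\in\mathbb N$ be a multiple of every $\det A_j$. Call $m\in\mathbb N$ exact for $J$ if every point of $\mathbb Z^N$ lies in $mb_j+A_j\mathbb Z^N$ for exactly one $j\in J$.*

1. *If $m$ is exact for $J$, then $m$ is coprime to every $\det A_j$.*
2. *If one integer coprime to $D$ is exact for $J$, then every $m\in\mathbb N$ coprime to $D$ is.*

*Proof.* Each lattice $A_j\mathbb Z^N$ contains $D\mathbb Z^N$. Let $H_j$ be its image in $G=(\mathbb Z/D\mathbb Z)^N$, a subgroup of index $|\det A_j|$. Taking the Fourier transform of the sum of the indicator functions of the cosets, we see that $m$ is exact if and only if every character $\chi$ of $G$ satisfies
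$$\sum_{j\in J:\ \chi|_{H_j}=1}\frac{\chi(b_j)^m}{|\det A_j|}=\begin{cases}1,&\chi=1,\\0,&\chi\ne1.\end{cases}\tag{1}$$

Suppose a prime $p$ divides both $m$ and $\det A_j$. Then $G/H_j$ has a character of order $p$. For this character, the left side of (1) is a nonempty sum of positive numbers, so $m$ is not exact. This proves the first statement.

Now let $m_1$ and $m$ be coprime to $D$. The $D$-th cyclotomic field has an automorphism sending $\omega^{m_1}$ to $\omega^m$ for all $D$-th roots of unity $\omega$. It carries the equations (1) for $m_1$ to those for $m$. ∎

### 2.2. Integral maps of a cube

Let $C=[0,\kappa]^N$ and let $g:C\to C$ be integral. We can cover $C$ by finitely many closed $N$-dimensional polytopes $P_j$ with disjoint interiors such that
$$g(x)=A_jx+b_j\quad\text{on }P_j,$$
with $A_j$ and $b_j$ integer. Put $D(g)=\prod_j|\det A_j|$. The set of primes dividing $D(g)$ does not depend on the subdivision.

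**Proposition 2.2.** *Suppose that $g$ permutes $K_m^N$ for infinitely many $m$. Then $D=D(g)$ is nonzero, and:*

1. *$g$ permutes $K_m^N$ for every $m$ coprime to $D$;*
2. *$g$ permutes $K_m^N$ for only finitely many other $m$.*

*Proof.* Suppose that $A_jv=0$ for some nonzero $v\in\mathbb Z^N$. For all large $m$, the polytope $P_j$ contains two grid points $x$ and $x+v/m$, and these have the same image. This contradicts the hypothesis, so $D\ne0$.

Let $Y$ be the interior of $C$ with the boundaries of the polytopes $g(P_j)$ removed. It is open and dense in $C$. For $y\in Y$, put
$$J(y)=\{j:y\in g(P_j)\}.$$
This set is locally constant in $y$. Let $\mathcal J$ be the finite family of its values. For each $J\in\mathcal J$, choose an open ball $Y_J\subset Y$ on which $J(y)=J$. Every index $j$ belongs to some $J\in\mathcal J$, because $g(P_j)$ has nonempty interior.

Choose $m_0$ so large that, for $m\ge m_0$, each ball $mY_J$ contains a representative of every class of $\mathbb Z^N$ modulo $D$. The real preimages of $y\in Y_J$ are the points $A_j^{-1}(y-b_j)$, $j\in J$. They are distinct, since they lie in the interiors of different polytopes. Moreover,
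$$A_j^{-1}(y-b_j)\in\tfrac1m\mathbb Z^N\iff my\in mb_j+A_j\mathbb Z^N.\tag{2}$$

Suppose that $m\ge m_0$ and that $g$ permutes $K_m^N$. By (2), each integer point of $mY_J$ lies in exactly one of the cosets indexed by $J$. These cosets are invariant under $D\mathbb Z^N$, so $m$ is exact for every $J\in\mathcal J$. By Lemma 2.1(1), $m$ is coprime to $D$. This proves the second statement.

Since such an $m$ exists, Lemma 2.1(2) shows that *every* $m$ coprime to $D$, however small, is exact for every $J\in\mathcal J$. Fix such an $m$ and any $y\in K_m^N$. As $Y$ is dense and $\mathcal J$ is finite, $y$ is the limit of points $y_i\in Y$ with a common value $J(y_i)=J$. The polytopes $g(P_j)$ are closed, so $y\in g(P_j)$ for all $j\in J$.

By exactness, some $j\in J$ satisfies the right side of (2). The point $A_j^{-1}(y-b_j)$ then lies both in $P_j$ and on the grid, and $g$ maps it to $y$. Thus $g$ maps the finite set $K_m^N$ onto itself. ∎

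### 2.3. Cellular automata

For a rule $\varphi$, let $g_N:[0,\kappa]^N\to[0,\kappa]^N$ be its action on real configurations of spatial period $N$. This is an integral map. We can now state the main result.

**Theorem 2.3.** *Let $\varphi$ be a one-dimensional rule with infinite spectrum. Let $Q$ be the set of primes that divide infinitely many members of $\operatorname{Sp}(\varphi)$. Then*
$$\langle Q\rangle\subset\operatorname{Sp}(\varphi).$$
*Moreover, $Q$ is the set of primes that divide none of the numbers $D(g_N)$, $N\in\mathbb N$.*

*Proof.* Let $Q'$ be the set of primes dividing no $D(g_N)$. For $m\in\operatorname{Sp}(\varphi)$, the map $g_N$ permutes $K_m^N$, so Proposition 2.2 applies to every $g_N$. Its second statement gives $Q\subset Q'$.

If $m\in\langle Q'\rangle$, its first statement shows that $g_N$ permutes $K_m^N$ for all $N$. Any two periodic configurations have a common period, so $F_m$ is injective on periodic configurations. By (F2), $m\in\operatorname{Sp}(\varphi)$. In particular, all powers of a prime in $Q'$ lie in the spectrum, whence $Q'\subset Q$. ∎

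**Corollary 2.4.** *Let $S$ be the spectrum of a one-dimensional rule.*

1. *If $S$ contains all powers of $a\ge2$ and of $b\ge2$, it contains all powers of $ab$.*
2. *If $S$ contains all prime powers, or all squarefree integers, then $S=\mathbb N$.*
3. *Suppose that $S$ contains an infinite arithmetic progression, or that only finitely many primes divide members of $S$. Then $S$ differs in finitely many elements from a set $\langle Q\rangle$, where $Q$ is cofinite in the first case and finite in the second.*

*Proof.* The first two statements are immediate. For the third, take $Q=\emptyset$ if $S$ is finite, and otherwise take $Q$ from Theorem 2.3. If $S$ contains a progression, every prime not dividing its difference lies in $Q$. So in both cases only finitely many primes outside $Q$ divide members of $S$, and each divides only finitely many members. Hence $S\setminus\langle Q\rangle$ is finite. ∎

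*Remark.* For $d\ge2$, the same proof shows that $F_m$ is bijective on periodic configurations for all $m\in\langle Q\rangle$. By compactness, $F_m$ is then surjective. We do not know whether it must be injective, as (F2) is specific to dimension one.

## 3. Rules with prescribed spectrum

We use two constructions. The first removes one unwanted integer from a spectrum. The second removes all but finitely many primes at once.

### 3.1. Removing a single refinement

**Lemma 3.1.** *Let $\kappa\in\mathbb N$, let $q\ge2$ and $M\ge4$ be integers, and let $p$ be a prime factor of $q$. There is a rule on $[0,\kappa]$ whose spectrum omits $q$, contains every $m$ with $p\nmid m$, and contains every $m\le M$ with $q\nmid m$.*

*Proof.* For a window $x_1,\dots,x_6$ of six consecutive cells, put
$$\lambda=\max\bigl\{0,\ 1-pM\bigl(|x_1-1|+|x_2-1|+|qx_3-1|+x_5+x_6\bigr)\bigr\}.$$
Call the window *marked* if $\lambda>0$. In each marked window with $x_4\le\lambda$, replace $x_4$ by $\lambda\zeta_p(x_4/\lambda)$. Leave all other cells unchanged. The new value is piecewise linear in $(x_4,\lambda)$ with integer coefficients. It is continuous because $\zeta_p(1)=1$ and the displacement is at most $\lambda$. We have therefore defined a rule.

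In a marked window, $x_1,x_2>7/8$ and $x_3,x_5,x_6<7/8$. Suppose a second marked window starts $s\in\{1,\dots,5\}$ cells to the right. One of its first two cells is then cell $3$, $5$, or $6$ of the first window, which is impossible. So marked windows are disjoint.

Since $\lambda$ does not involve $x_4$, each marked window keeps its value of $\lambda$ under the update. No new marked window appears, since it would contain a changed cell and so overlap an old one. The output therefore determines the marked windows and their values of $\lambda$.

If $p\nmid m$, then in a marked window $m\lambda$ is an integer congruent to $m$ modulo $p$. By Lemma 1.2, the update permutes $[0,\lambda]\cap K_m$, so $F_m$ is injective.

If $m\le M$ and $q\nmid m$, then $|qx_3-1|\ge1/M$ on $K_m$. No window is marked, and $F_m$ is the identity.

For $m=q$, place the word $(1,1,1/q,x_4,0,0)$ in a background of zeros. Here $\lambda=1$, and by Lemma 1.2 two choices of $x_4$ give the same output. ∎

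### 3.2. Removing almost all primes

Over $\mathbb Z/m\mathbb Z$, the additive rule $t_z\mapsto t_z-wt_{z+1}$ is injective exactly when every prime factor of $m$ divides $w$. We would like to run this rule on circles inside the state space of pairs of cells. The difficulty is that the coupling has to be switched off continuously away from these circles without destroying injectivity. The next lemma provides a continuous coupling that, at every grid point, is either linear in $t$ or zero modulo $1$. Which case applies can be read from a residue of the output.

Fix an odd prime $\ell$. Let $\mathbb Z_{(\ell)}$ be the ring of rationals with denominator prime to $\ell$. Congruences modulo $\ell$ are taken in this ring. Put
$$B=[1,1+\ell^2],\qquad E=\{u\in B\cap\mathbb Z_{(\ell)}:u\equiv0\text{ or }2\pmod\ell\}.$$

**Lemma 3.2.** *There are functions $\gamma,h:\mathbb R^2\to\mathbb R$, integral on bounded sets and of period $\ell-1$ in the first variable, with the following properties.*

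1. *If $u\notin B$, then $\gamma(t,u)=u$ and $h(t,u)=0$. If $u\in B$, then $\gamma(t,u)\in B$ and $|h(t,u)|\le\ell^2$.*
2. *If $\ell\nmid m$, the map $g(t,u)=(t,\gamma(t,u))$ permutes $\frac1m\mathbb Z^2$.*
3. *If $t,u\in\mathbb Z_{(\ell)}$ and $u'=\gamma(t,u)$, then, modulo $1$,*
$$h(t,u)\equiv\begin{cases}u'-\ell t,&u'\in E,\\0,&u'\notin E.\end{cases}$$

*Proof.* For $1/\ell\le t\le1/\ell+\ell$, put
$$\alpha_+(t)=\min\{1+\ell^2,\ 1+\ell(\ell t-1)\},$$
$$\alpha_-(t)=\max\{1,\ 1+\ell(\ell(t-\ell+1)-1)\}.$$
The region $\Lambda=\{\alpha_-(t)\le u\le\alpha_+(t)\}$ is the parallelogram with vertices
$$(\tfrac1\ell,1),\quad(\tfrac1\ell+\ell-1,1),\quad(\tfrac1\ell+\ell,1+\ell^2),\quad(\tfrac1\ell+1,1+\ell^2).$$
One of its diagonals lies on the line $u=\ell t$, and its translates by multiples of $(\ell-1,0)$ tile $\mathbb R\times B$.

Write a point of $\Lambda$ as $(t,\ell t+\lambda\theta)$ with $\theta\in[0,1]$. Here $\lambda=\alpha_+(t)-\ell t$ above the diagonal, and $\lambda=\alpha_-(t)-\ell t$ below it. Define
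$$\gamma=\ell t+\lambda\zeta_\ell(\theta),\qquad h=\begin{cases}\lambda\zeta_\ell(\theta),&\theta\le2/\ell,\\0,&\theta>2/\ell.\end{cases}$$
These functions are integral on $\Lambda$, since $\lambda\theta=u-\ell t$ and $\zeta_\ell(0)=\zeta_\ell(2/\ell)=0$. On the boundary of $\Lambda$ we have $\gamma=u$ and $h=0$. They therefore extend periodically to $\mathbb R\times B$, and by $\gamma=u$, $h=0$ to the plane. Property 1 follows.

For $t\in\mathbb Z_{(\ell)}$, the formulae for $\alpha_\pm$ give $\lambda\equiv1\pmod\ell$. If $t\in\frac1m\mathbb Z$ and $\ell\nmid m$, then $|m\lambda|$ is thus an integer prime to $\ell$. By Lemma 1.2, $\gamma(t,\cdot)$ permutes the grid points between $\ell t$ and $\ell t+\lambda$, fixing both endpoints. This gives Property 2.

On the $\ell$ successive intervals of length $1/\ell$, we have $\zeta_\ell(\theta)=\pm\ell\theta+2i$, with
$$i=0,\ 1,\ -1,\ \dots,\ \tfrac{\ell-1}2,\ -\tfrac{\ell-1}2$$
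in this order. For $(t,u)\in\Lambda\cap\mathbb Z_{(\ell)}^2$, it follows that
$$u'=\ell t\pm\ell(u-\ell t)+2i\lambda\equiv2i\pmod\ell .$$
The numbers $2i$ are distinct modulo $\ell$. Hence $u'\in E$ if $\theta\le2/\ell$, in which case $h=u'-\ell t$. Otherwise $u'\notin E$ and $h=0$. Translating $\Lambda$ changes $\ell t$ by an integer, so Property 3 holds everywhere. ∎

**Proposition 3.3.** *For every finite set $T$ of primes, there is a rule with spectrum $\langle T'\rangle$ for some finite set of primes $T'\supset T$.*

*Proof.* Choose an odd prime $\ell\notin T$ and put
$$e=\ell^2(\ell-1),\qquad w=4e\prod_{p\in T}p,\qquad\kappa=6e.$$
Let $T'$ consist of the prime factors of $w$ other than $\ell$.

*The rule.* By Lemma A.1, the rectangle $O=(0,2e)\times(2e,6e)$ contains an annulus with coordinates $(t,u)\in(\mathbb R/4e\mathbb Z)\times(0,e)$, and the change of coordinates preserves integrality and all grids. Since $\ell-1$ divides $4e$, the maps $g$ and $h$ of Lemma 3.2 are defined on this annulus. For $s\in\mathbb R$, define the twist
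$$R_s(t,u)=\bigl(t+\max\{-\mu(u),\min\{s,\mu(u)\}\},\ u\bigr),$$
where
$$\mu(u)=w\ell^2\max\{0,\min\{2u-1,\ \ell^2+2-u\}\}.$$
On the *band* $\{u\in B\}$, the twist is rotation by $s$ whenever $|s|\le w\ell^2$. Outside the compact set $\{1/2\le u\le\ell^2+2\}$, both $g$ and $R_s$ are the identity and $h$ vanishes. Extend them in this way to $[0,\kappa]^2$.

For a configuration $c$, write $X_z=(c[z],c[z+1])$, and call $X_z$ a *block* if it lies in $O$. Blocks cannot overlap, because the two factors of $O$ are disjoint. Replace every block simultaneously by
$$R_{wh(X_{z+2})}\bigl(g(X_z)\bigr).\tag{3}$$
Formula (3) fixes pairs outside $O$. The new state of a cell is therefore its old state plus the displacements that (3) assigns to it in the two pairs containing it, which is an integral function. The update preserves the positions of the blocks, and it preserves whether a block lies in the band.

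*Injectivity for $m\in\langle T'\rangle$.* Let $c$ and $\tilde c$ have the same image under $F_m$. Put
$$\delta_z=h(X_z)-h(\tilde X_z)\in\tfrac1m\mathbb Z/\mathbb Z.$$
If the output pair at $z$ is outside the band, then $h(X_z)=h(\tilde X_z)=0$. Otherwise, let $(t',u')$ be the output pair, and let $t,\tilde t$ be the angular coordinates of $X_z,\tilde X_z$. By (3),
$$t-\tilde t\equiv-w\delta_{z+2}\pmod{4e}.\tag{4}$$
The right side is well defined because $4e\mid w$. Both inputs have the same value $u'$ of $\gamma$, so they fall under the same case of Lemma 3.2(3). Hence, at every position $z$,
$$\delta_z=0\quad\text{or}\quad\delta_z=\ell w\,\delta_{z+2}.$$
Since $m$ divides a power of $w$, iteration gives $\delta_z=0$ for all $z$.

By (4) and Lemma 3.2(2), the two configurations now agree on all blocks in the band. Consequently $h(X_z)=h(\tilde X_z)$ as real numbers for every $z$. Each block thus undergoes the same map $R_s\circ g$ in both configurations. This map is injective on the grid, so $c=\tilde c$.

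*Noninjectivity.* Suppose that $\ell\nmid m$ and that some prime $p\mid m$ does not divide $w$. Choose integers $a_i$, $i\in\mathbb Z$, prime to $p$, with $a_i\equiv\ell w\,a_{i+1}\pmod p$. Put $t_i=4ea_i/p$, and let $X_{2i}$ be the grid point with $g(X_{2i})=(t_i,2)$.

As $2\in E$, we have $h(X_{2i})\equiv-\ell t_i\pmod 1$. The output block at $2i$ is therefore
$$(t_i-\ell w\,t_{i+1},\,2)=(0,2).$$
The choice $t_i=0$ for all $i$ gives a different configuration with the same output.

Among the integers not divisible by $\ell$, the spectrum is thus exactly $\langle T'\rangle$. To remove the multiples of $\ell$, compose with the one-cell rule that equals $\zeta_\ell$ on $[0,1]$ and the identity on $[1,\kappa]$. ∎

**Example 3.1.** Take $T=\emptyset$ and $\ell=3$. Then $w=72$, $\kappa=108$, and $T'=\{2\}$. In the normalization of [17], we obtain a ReLU network with integer weights and biases in $\frac1{108}\mathbb Z$. Its CA on $108m+1$ states is reversible if and only if $m$ is a power of two. By Proposition 2.2, this behavior is impossible on a ring with a fixed number of cells.

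### 3.3. The realization theorem

**Theorem 3.4.** *Let $Q$ be a finite or cofinite set of primes. Every divisor-closed set $S$ that differs from $\langle Q\rangle$ in finitely many elements is the spectrum of a one-dimensional rule. If $Q$ is empty or cofinite, the rule can be taken to be an MV term.*

*Proof.* For $Q=\emptyset$, apply Lemma 1.1. Otherwise every member of $\langle Q\rangle$ has infinitely many multiples in $\langle Q\rangle$, so $\langle Q\rangle\subset S$.

Let $\varphi_0$ be the identity with $\kappa=1$ if $Q$ is cofinite, and the rule of Proposition 3.3 with $T=Q$ if $Q$ is finite. In the latter case, first enlarge $T$ to include all prime factors of members of $S$. Then $S\subset\operatorname{Sp}(\varphi_0)$, and the set $P$ of primes outside $Q$ that divide members of $\operatorname{Sp}(\varphi_0)$ is finite.

Let $M\ge4$ be an integer bounding $S\setminus\langle Q\rangle$. Each $q\notin S$ has a prime factor $p\notin Q$. Let $\psi_q$ be the rule of Lemma 3.1 for these $q,p,M$, with the same $\kappa$ as $\varphi_0$. Its spectrum omits $q$. It contains $S$, because members of $\langle Q\rangle$ are prime to $p$, while the other members of $S$ are at most $M$ and are not divisible by $q$.

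For each $p\in P$, choose a power $q=p^a>M$, so that $q\notin S$. The spectrum of $\psi_q$ is infinite and omits $p^a$. By Theorem 2.3, it contains only finitely many multiples of $p$. Composing $\varphi_0$ with these finitely many rules gives a spectrum that contains $S$ and only finitely many other integers. Composing with $\psi_q$ for each remaining integer $q$ leaves exactly $S$. ∎

Together with Corollary 2.4(3), this gives the following characterization.

**Corollary 3.5.** *Suppose that $S\subset\mathbb N$ contains an infinite arithmetic progression, or that only finitely many primes divide its members. Then $S$ is the spectrum of a one-dimensional rule if and only if it is divisor-closed and differs in finitely many elements from $\langle Q\rangle$ for a finite or cofinite set $Q$ of primes.*

We do not know whether the hypothesis on $S$ can be dropped. We also do not know whether a finite nonempty $Q$ can occur with $\kappa=1$.

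## 4. Undecidability of reversibility at all refinements

Reversibility of a single one-dimensional CA is decidable [2]. Moreover, an MV equation that fails on some finite chain already fails on a chain whose size is bounded effectively in terms of the equation [1]. One might therefore hope to certify reversibility at all refinements by testing finitely many. We show that this is impossible.

Call a set *open polyhedral* if it is a finite union of sets defined by finitely many strict linear inequalities with rational coefficients. Such a set $W$ is the set where some nonnegative integral function $f_W$ is positive. To construct $f_W$, clear denominators, use minima for intersections and maxima for unions, and take the maximum with $0$.

Let $V=(0,\frac14)\times(\frac14,\frac34)^3$.

**Lemma 4.1.** *From a two-counter machine one can compute open polyhedral sets $\mathrm{Init},\mathrm{Halt}\subset V$ and $\mathrm{Step}\subset V\times V$ with the following properties.*

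1. *If $(v,v')\in\mathrm{Step}$, the first coordinate of $v'$ is smaller than that of $v$.*
2. *The machine halts from zero counters if and only if there is a finite $\mathrm{Step}$-path from $\mathrm{Init}$ to $\mathrm{Halt}$.*

*Proof.* See Appendix B. ∎

**Theorem 4.2.** *From a two-counter machine one can compute a one-dimensional rule, given by an MV term, whose spectrum is finite if the machine halts from zero counters and is $\mathbb N$ otherwise. In particular, no algorithm distinguishes these two cases.*

*Proof.* The rule passes one signal forward and another backward along Step-paths. The signals form a closed loop exactly when a path joins Init to Halt.

*Rotors.* A point $\xi=(x,y)\in[0,1]^2$ lies on the boundary of the axis-parallel square with center $(\frac12,\frac12)$ and side length
$$\lambda(\xi)=\max\{|2x-1|,|2y-1|\}.$$
For $0\le s\le\lambda(\xi)$, let $U_s(\xi)$ be the result of moving $\xi$ clockwise along this boundary by the distance $s$. On the bottom side,
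$$U_s(x,y)=\bigl(\max\{x-s,y\},\ \max\{y,2y+s-x\}\bigr).$$
The other sides follow by the symmetry $(x,y)\mapsto(y,1-x)$. Hence $U_s(\xi)$ is integral in $(s,\xi)$. Put $b(\xi)=\max\{0,x-y\}$.

*The rule.* Write the eight cells starting at $z$ as $(v_z,\xi_z,\eta_z)$, with a *label* $v_z\in[0,1]^4$ and two *rotors* $\xi_z,\eta_z\in[0,1]^2$. Call this window a *block* if it lies in $V\times(\frac14,\frac34)^4$. Only the first cell of a block is below $\frac14$, so blocks are disjoint. Put
$$\nu_z=\max\bigl\{0,\min\{\lambda(\xi_z),\lambda(\eta_z),1-2\lambda(\xi_z),1-2\lambda(\eta_z)\}\bigr\},$$
and define the *gates*
$$I_z=\min\{f_{\mathrm{Init}}(v_z),\nu_z\},\qquad H_z=\min\{f_{\mathrm{Halt}}(v_z),\nu_z\},$$
$$G_z=\min\{f_{\mathrm{Step}}(v_z,v_{z+8}),\nu_z,\nu_{z+8}\}.$$
A gate is positive only if the windows it involves are blocks. Move $\xi_z$ and $\eta_z$ clockwise by the respective distances
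$$s_z=\max\bigl\{\min\{b(\xi_{z-8}),G_{z-8}\},\ \min\{b(\eta_z),I_z\}\bigr\},$$
$$s'_z=\max\bigl\{\min\{b(\eta_{z+8}),G_z\},\ \min\{b(\xi_z),H_z\}\bigr\}.$$
These distances are at most $\nu_z$ and vanish unless the window at $z$ is a block. Adding the displacements from all windows containing a given cell yields a rule with $\kappa=1$. An MV term for it can be computed by the constructive McNaughton theorem [13]. The update preserves the positions and labels of the blocks and the side lengths of their rotors. It therefore preserves all gates.

*The machine does not halt.* Suppose two distinct configurations over $K_m$ have the same image. They have the same gates and differ only in rotors of blocks. If a rotor differs, it must be moved by different distances in the two configurations. It is therefore fed, through a positive gate, by another rotor that differs.

Repeating this step produces an infinite walk. From a $\xi$-rotor, the walk moves left along a Step-edge or switches to the $\eta$-rotor of a block labeled in Init. From an $\eta$-rotor, it moves right along a Step-edge or switches to the $\xi$-rotor of a block labeled in Halt.

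By Lemma 4.1(1), Step-paths over $K_m$ have at most $m+1$ vertices. The walk must therefore switch infinitely often. Between a switch at Init and the next switch, it traverses a Step-path from Init to Halt. This contradicts Lemma 4.1(2), so every $F_m$ is injective.

*The machine halts.* Fix a path from Init to Halt. For large $m$, round its vertices to $K_m^4$ and use them as labels of consecutive blocks in a background of zeros. Let $y\in K_m$ be nearest to $1/3$. Form two configurations, one with all rotors of these blocks at $(y,y)$ and one with all of them at $(y+1/m,y)$.

By continuity, the Init-gate of the first block, the Halt-gate of the last, and all Step-gates between them exceed $1/m$ for large $m$. In the first configuration, $b=0$ at every rotor and nothing moves. In the second, $b=1/m$ at every rotor, so every rotor moves by exactly $1/m$ and arrives at $(y,y)$. Thus $F_m$ is noninjective for all large $m$.

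The final assertion follows because halting from zero counters is undecidable [12]. ∎

## Appendix A. An annulus of constant circumference

**Lemma A.1.** *For $e\in\mathbb N$, there is a piecewise affine homeomorphism from $(\mathbb R/4e\mathbb Z)\times(0,e)$ onto an open subset of $(0,2e)\times(2e,6e)$ whose finitely many pieces have integer coefficients and determinant $1$. In particular, it matches the points with coordinates in $\frac1m\mathbb Z$ on both sides, for every $m$.*

*Proof.* For $0<u<e$, the curve
$$\max\{|x|,\ 2|x|+|y|-e\}=u$$
is the hexagon with vertices $(0,\pm(e+u))$ and $(\pm u,\pm(e-u))$. These hexagons are disjoint and fill an open subset of $(-e,e)\times(-2e,2e)$. Put
$$\iota(t,u)=\begin{cases}(t,\ e+u-2|t|),&-u\le t\le u,\\(u,\ e-t),&u\le t\le2e-u,\end{cases}$$
and extend by $\iota(t+2e,u)=-\iota(t,u)$. The definitions agree at the junctions. As $t$ runs through $\mathbb R/4e\mathbb Z$, the point $\iota(t,u)$ runs once around the hexagon.

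Every piece has integer coefficients and determinant $1$, so its inverse also has integer coefficients. Translating the image by $(e,4e)$ completes the proof. ∎

## Appendix B. Proof of Lemma 4.1

Number the instructions $1,\dots,L$, with the machine starting at instruction $1$. An instruction halts, increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not.

After an increasing rational affine change of each coordinate, we may write
$$v=(\varepsilon,r,a_1,a_2)\in(0,\tfrac18)\times(0,L+1)\times(0,2)^2.$$
Say that $v$ is *at instruction $j$* if $|r-j|<1/2$. Read counter $i$ as zero if $a_i>2/3$, and as nonzero if $a_i<2/3$. Define the three sets as follows.

- Init consists of the points at instruction $1$ with $|a_i-1|<\varepsilon$ for $i=1,2$.
- Halt consists of the points at a halting instruction.
- Step consists of the pairs $(v,v')$ such that $v$ is at a nonhalting instruction, $v'$ is at the next instruction according to the reading of $v$, and
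$$\varepsilon'<\varepsilon/4,\qquad|a_i'-\beta_ia_i|<\varepsilon'\quad(i=1,2).$$
Here $\beta_i$ is $\frac12$, $1$, or $2$ according as counter $i$ is incremented, unchanged, or decremented.

These sets are open polyhedral, and Property 1 holds. A halting run with counter values $n_i$ gives a path from Init to Halt by taking $a_i=2^{-n_i}$ and letting $\varepsilon$ decrease sufficiently fast.

Conversely, let $v_0,v_1,\dots$ be a Step-path starting in Init. We show by induction that $v_j$ is at the instruction reached after $j$ steps, and that the counter values $n_i\le j$ at that time satisfy
$$|2^{n_i}a_i-1|<\tfrac18\sum_{s=0}^j2^{-s}<\tfrac14.\tag{5}$$
This holds for $j=0$. If it holds for $j$, a zero counter has $a_i>3/4$ and a nonzero counter has $a_i<5/8$. The reading is therefore correct, and so is the next instruction.

The new counter values satisfy $2^{n_i'}\beta_i=2^{n_i}$. The left side of (5) thus grows by at most
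$$2^{n_i'}\varepsilon'<2^{j+1}\cdot\tfrac18\,4^{-(j+1)}=\tfrac18\,2^{-(j+1)}.$$
This completes the induction. A path can therefore reach Halt only if the machine halts. ∎
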